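# In-Place FutureFill: Fast Generation from Convolutional Sequence Models in Minimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal et al. compute an online convolution of length $L$ in $O(L\log^2L)$ operations, using $O(L)$ memory on top of the stored inputs. We reduce both costs. For every filter we give an exact algorithm that performs $L\log r\,(\log\log\log r)^{1+o(1)}$ operations and never holds more than $r+O(1)$ numbers, where $r\le L/2$ is the Hankel rank of the filter. This count includes stored inputs, caches and scratch space, and it is optimal for every filter up to the additive constant. Constants that depend only on the filter are precomputed and read-only. The running time also improves on the $L\log L\,e^{O(\sqrt{\log\log L})}$ bound for relaxed multiplication.

## 1 Introduction

A convolutional sequence model must release each output before it sees the next input. Existing exact methods for this task save either time or memory. Continuous-FutureFill [1] and relaxed multiplication [12, 13] run in quasilinear time, but they keep the past inputs together with a cache of partial sums. A minimal recurrence keeps only $r$ numbers, where $r$ is the Hankel rank of the filter, but its usual implementation updates all of them at every step. A generic filter has $r=\lfloor L/2\rfloor$, so this takes quadratic time.

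We show that the memory of the minimal recurrence can be had at the speed of the fast methods. Any quasilinear algorithm for online convolution can be converted to minimal memory with a constant-factor slowdown. We also give a faster algorithm to use in this conversion. The results cover both settings of [1].

1. **Generation from scratch.** We generate $L$ outputs in time $L\log r\,(\log\log\log r)^{1+o(1)}$ with total memory $r+O(1)$ (Theorem 7). With $O(r\log^2r)$ further operations, the memory is within an additive constant of optimal at every individual step.

2. **Generation with a prompt.** After a prompt of length $L$, we generate $K$ outputs in time $O((L+K)\log K)+K\log K\,(\log\log\log K)^{1+o(1)}$. The memory after $j$ outputs is $K-j+O(1)$ (Corollary 9).

The table compares methods for generation from scratch. Memory here counts every number that depends on the input, whereas [1] leaves the stored inputs out of the count.

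| Method | Runtime | Total memory |
|---|---|---|
| Naive convolution | $O(L^2)$ | $L+O(1)$ |
| Minimal recurrence | $O(Lr)$ | $r+O(1)$ |
| Continuous-FutureFill [1] | $O(L\log^2L)$ | $L+O(L)$ |
| Relaxed multiplication [12, 13] | $L\log L\,e^{O(\sqrt{\log\log L})}$ | at least $L$ |
| This paper | $L\log r\,(\log\log\log r)^{1+o(1)}$ | $r+O(1)\le L/2+O(1)$ |

### 1.1 Related Work

The dyadic schedule used in [1], and independently in [18], goes back to Fischer and Stockmeyer [10]. The best earlier time bound that we know for exact online convolution is van der Hoeven's [12, 13]. Over large finite alphabets there is an $\Omega(L\log L)$ cell-probe lower bound [8]. Our time bound uses the recent exact Fourier transform in $O(n\log^{1-\delta}n)$ operations [19, 21]. Our memory bound is independent of that result.

The Hankel rank is the classical measure of state size. Andersson and Yehudayoff [2] use it to bound the space of continuous streaming algorithms for convolution. Our contribution on memory is to attain this rank in quasilinear time. Distillation [16] reaches a smaller state by approximating the filter, while our outputs are exact. Appendix A gives the sources of the techniques we use.

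## 2 Setting

**Notation.** Indices start at zero and logarithms are to base two. We identify a sequence $u$ with $\sum_su_sz^s$. We write $u_{<t}$ and $u_{[a,b)}$ for the terms with exponents in the indicated range. The *degree* of a rational function $p/q$ in lowest terms is $\max(\deg p,\deg q)$.

**Online convolution.** Given a filter $\phi\in\mathbb R^L$, we must output $y_t=\sum_{s\le t}\phi_{t-s}u_s$ for $t<L$. The term $\phi_0u_t$ takes constant time and memory, so we assume $\phi_0=0$. *Step $t$* then writes $y_t$ and afterwards reads $u_t$.

**Programs.** A program is a fixed sequence of instructions on cells that hold real numbers. An instruction does one of the following:

- allocates a cell holding zero, or frees a cell;
- performs $a\leftarrow a+cb$ or $a\leftarrow ca$, for distinct cells $a,b$ and a constant $c$;
- reads the next input into a new cell, or writes a cell to the output and frees it.

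The program and its constants may depend on $\phi$ but not on $u$. Its *time* is the number of instructions. Its *memory at step $t$* is the largest number of cells allocated at once during that step. An operation on some arrays is *in place* if it uses $O(1)$ other cells. If memory is ignored, a program is a linear circuit in which $y_t$ is computed from $u_{<t}$.

We call a nondecreasing function $\tau$ *admissible* if $\log(n+2)\le\tau(n)=O(\log^2(n+2))$ and every filter of length $n$ has a program of time at most $n\tau(n)$. By [1], a constant multiple of $\log^2(n+2)$ is admissible.

### 2.1 The Hankel Rank of a Filter

For $0\le t\le L$ let
$$H_t=(\phi_{i-s})_{t\le i<L,\ 0\le s<t}.$$
The vector $H_tu_{<t}$ is the FutureFill of [1], that is, the contribution of the past to all remaining outputs. The *Hankel rank* $r$ of $\phi$ is the largest $t$ for which $H_t$ is injective. Counting rows gives $r\le L/2$.

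**Proposition 1.**

1. For all $t$, $\operatorname{rank}H_t=\min(t,L-t,r)$. Every program for $\phi$ has at least this much memory at step $t$.
2. There are an integer $0\le k\le r$ and a rational function $f_*$ of degree $r-k$ such that $\phi\equiv f_*+z^{L-k}e\pmod{z^L}$, where $e$ is a polynomial and $e(0)\ne0$ if $k>0$.

These facts are classical [11, 2]. A proof is included in Appendix B.1.

## 3 Efficient Online Convolutions using In-Place FutureFill

Our basic primitive writes a FutureFill over the data from which it is computed, and does so invertibly. Let $Z$ be the down-shift matrix of the appropriate size. Call a matrix $A$ *structured* if $ZA-AZ$ has rank $O(1)$. Toeplitz matrices, including all contiguous blocks of $H_t$, are structured.

**Proposition 2.** Let $M$ be a structured $B\times m$ matrix of rank $B$, with $m\ge2B$. There is an invertible linear transformation of an array $x\in\mathbb R^m$ after which its first $B$ cells hold $Mx$. It can be applied and undone in place in time $O(m\log m)$.

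The proof is in Appendix B.2.

### 3.1 Borrowed-FutureFill: Online Convolution in Minimal Memory

We divide time into epochs. The outputs of an epoch of length $B$ have the form $Mx+Tu$. Here $x$ is the memory at the start of the epoch, $u$ holds the new inputs, and $T$ is strictly lower triangular Toeplitz.

Proposition 2 supplies $Mx$. To compute $Tu$ quickly we use a reversible routine, called the *engine*, which has a work array $w$ of $O(B)$ cells. If $w$ starts at zero, then $w_i=(Tu)_i$ at the engine's $i$-th checkpoint (Lemma 13).

No empty cells are available, so we run the engine on cells that already hold data. By linearity, the resulting error does not depend on $u$. It can therefore be subtracted before the epoch begins.

> **Algorithm 1. One epoch of Borrowed-FutureFill**
>
> 1. Apply Proposition 2. Call the first $B$ cells $C$, and take $w$ among the other cells.
> 2. Run the engine with zero input, subtracting $w_i$ from $C_i$ at checkpoint $i$. Rewind the engine.
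> 3. For $i=0,\dots,B-1$: advance the engine to checkpoint $i$, output $C_i+w_i$, and read $u_i$ into a new cell.
> 4. Rewind the engine. Repeat line 2, adding instead of subtracting. Undo line 1.

Algorithm 1 requires $M$ to have full row rank, and its memory grows by one cell per step. If $M$ is rank deficient, or once $t\ge r$, the filter agrees with a rational function over the relevant range. We then use a variant that adds each new input to an occupied cell.

**Theorem 3.** Let $\tau$ be admissible, and let $\phi$ have length $L$ and Hankel rank $r$. Online convolution with $\phi$ has

- (a) a program of time $O(L\tau(r))$ and memory $\min(t,r)+O(1)$ at step $t$;
- (b) a program of time $O(L\tau(r)+r\log^2(r+2))$ and memory $\operatorname{rank}H_t+O(1)$ at step $t$.

The implied constants do not depend on $\phi$ or $L$.

The proof is in Appendices B.3 and B.4.

### 3.2 Shared-FutureFill: Faster Online Convolution

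Van der Hoeven's recursion pads its blocks with zeros, which doubles the amount of data at each level. We avoid padding by deforming the carries between the digits of the time index. A recursion of depth $D$ then costs a factor $O(D)$ at its leaves, in place of $2^D$.

We work with linear circuits over $\mathbb C$, which real programs simulate with constant overhead. Let $2^N\sigma(N)$ be the worst-case circuit size of online convolution of length $2^N$. We use three published results.

- **(F1)** For a constant $0<\delta<1$, the discrete Fourier transform of any length $m$ can be computed exactly in $O(m\log^{1-\delta}(2m))$ complex operations [19, 21]. Differentiating the computation at a generic input gives a linear circuit of the same order of size.
- **(F2)** For $N\ge2$, $\sigma(N)\le Ne^{O(\sqrt{\log N})}$ [12].
- **(F3)** If an $m\times n$ matrix has a linear circuit of size $s$, its transpose has one of size $O(s+m+n)$ [7, Chapter 13].

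**The tree.** Take $N$ large. Put $D=\lceil c\log\log N\rceil$, for a sufficiently large constant $c$, and $s_0=D^{12/\delta}$. Start from the interval $[0,N)$ of bit positions. Split each interval of length $s>s_0$ into $\lceil s^{\delta/2}\rceil$ consecutive intervals whose lengths differ by at most one.

The children have lengths between $s^{1/3}$ and $s^{1-\delta/4}$. Hence the tree has depth at most $D$, and its leaves have lengths between $D^4$ and $s_0$.

For a node $v$ of depth $h$, let $0=a_0\le\dots\le a_h$ be the left endpoints on the path from the root to $v$. Put $m_k=2^{a_k-a_{k-1}}$ and $b_v=m_1\cdots m_h$. A *block of $v$* is an aligned interval of $b_v$ time steps. For $0\le i<b_v$, write $i=i_1+i_2m_1+\cdots$ with $0\le i_k<m_k$, and set $x^{[i]}=\prod_kx_k^{i_k}$.

**The evaluation points.** Let $\Lambda=\mathbb C[\epsilon,\eta]/(\epsilon,\eta)^{D+1}$. Let $X_v\subset\Lambda^h$ be the set of solutions of
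$$x_k^{m_k}=1+\epsilon(x_{k+1}-1)\quad(k<h),\qquad x_h^{m_h}=1+\eta.\tag{1}$$
Each right side is one plus a nilpotent element. Its $m_k$-th roots are the binomial series multiplied by the $m_k$-th roots of unity. Thus $X_v$ consists of $b_v$ points with distinct constant terms, and their coordinates are units.

Define $E_v,\bar E_v:\mathbb C^{b_v}\to\Lambda^{X_v}$ by
$$(E_vu)(x)=\sum_ju_jx^{[j]},\qquad(\bar E_vu)(x)=\sum_ju_j/x^{[j]}.$$
At the root, both maps are the inclusion $\mathbb C\to\Lambda$.

**Lemma 4.** There are linear functionals $\ell_0,\ell_1:\Lambda\to\mathbb C$, vanishing on multiples of $\eta^2$, such that for every non-root $v$, all $0\le i,j,e<b_v$ and $c\in\{0,1\}$,
$$\ell_c\Big(\frac1{b_v}\sum_{x\in X_v}\frac{x^{[j]}x^{[e]}}{x^{[i]}}\Big)=\mathbf 1[\,j+e=i+cb_v\,].$$

**Lemma 5.** Let $v$ have parent $v'$, and put $m=b_v/b_{v'}$. Then
$$E_v=S_v(I_m\otimes E_{v'}),\qquad\bar E_v=\bar S_v(I_m\otimes\bar E_{v'}),$$
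where $S_v$ and $\bar S_v$ have circuits of size $O(D^5b_v\log^{1-\delta}(2m))$.

**The leaves.** At a leaf $v$ of length $s$, group its blocks into aligned runs of $2^s$ blocks. Within a run, let $U_\beta$ be the image under $E_v$ of input block $\beta$. Let $\Phi_\nu$ be the image of block $\nu$ of the filter. For $c\in\{0,1\}$ and $x\in X_v$ we compute, online,
$$Y_{c,\alpha}(x)=\sum_{\beta<\alpha}\Phi_{\alpha-\beta-c}(x)U_\beta(x)\bmod\eta^2.\tag{2}$$
To block $\alpha$ we attach the following linear functional on $\Lambda^{X_v}$:
$$\theta(W)=\frac1{b_v}\sum_{x,c}\ell_c\big(Y_{c,\alpha}(x)W(x)\big).\tag{3}$$
Each block of an internal node also has a functional, initially zero.

> **Algorithm 2. Shared-FutureFill, step $t$**
>
> 1. For each leaf with a block starting at $t$, compute the functional (3).
> 2. Visit the non-root nodes $v$ with a block starting at $t$, children first. Apply $\bar S_v^\top$ to that block's functional, and add the resulting pieces to the functionals of the corresponding blocks of the parent.
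> 3. Output the value at $1\in\Lambda$ of the root's functional for time $t$. Read $u_t$.
> 4. Visit the nodes $v$ with a block ending at $t$, parents first. Compute the image of that input block under $E_v$, using $S_v$ if $v$ is not the root. At a leaf, pass the result to (2).

**Theorem 6.** Algorithm 2 computes online convolution exactly. It shows that some function $\tau_*(n)=\log n\,(\log\log\log n)^{1+o(1)}$ is admissible.

*Proof.* The two lemmas and correctness are proved in Appendix B.5. Here we count operations per input.

Consider an internal node of length $s$. It has $O(s^{\delta/2})$ children, each with $m\le2^s$. By Lemma 5 and (F3), their maps $S_v$ and $\bar S_v^\top$ cost $O(D^5s^{1-\delta/2})$. This is $O(s/D)$ because $s>s_0$. Nodes of equal depth are disjoint intervals, so all these maps together cost $O(N)$.

Now consider a leaf of length $s$. Represent the factors in (2) by polynomials of degree at most $D$ in $\epsilon$ and at most one in $\eta$. Evaluate them on a $(2D+1)\times3$ grid, run a scalar online convolution at each grid point, and then interpolate and truncate. Including the coordinates of (3), this costs $O(D\sigma(s)+D^3)$.

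The leaves partition $[0,N)$ and satisfy $D^4\le s\le s_0$. By (F2),
$$\sigma(N)\le ND\,e^{O(\sqrt{\log D})}=N(\log\log N)^{1+o(1)}.$$
Padding to a power of two covers all lengths. ∎

Combining Theorems 3 and 6 with Proposition 1 gives our main result.

**Theorem 7.** Every filter of length $L$ and Hankel rank $r$ has an exact online convolution program of time
$$O(L\tau_*(r)),\qquad\tau_*(r)=\log r\,(\log\log\log r)^{1+o(1)},$$
that uses $r+O(1)\le L/2+O(1)$ cells in total. No program for this filter uses fewer than $r$ cells.

### 3.3 Limitations

The program is built from the filter in advance and is shared by all sequences generated with that filter. Theorems 3 and 7 do not charge for building or storing it. When no preprocessing is allowed, we have the following weaker statement, which still removes the additional memory of [1].

**Proposition 8.** Given read access to $\phi$ and the FFT roots of unity, a uniform algorithm computes online convolution in time $O(L\log^2L)$. It uses a writable input array of $L$ cells, $O(1)$ other cells and $O(1)$ counters.

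All our time bounds are totals, so individual steps may be slow. We assume exact arithmetic and make no claim of numerical stability. The constants are large, especially those in (F1), and we report no experiments.

## 4 Fast Auto-regressive Sequence Generation from a Prompt

A prompt affects the next $K$ outputs only through a FutureFill vector of length $K$. Transposing the program that accumulates inputs gives a program that starts from this vector and releases one cell per step.

**Corollary 9.** Given a prompt of length $L$ and a filter of length $L+K$, with $K\ge2$, the next $K$ outputs can be generated in time $O((L+K)\log K+K\tau_*(K))$. After prefill the prompt is discarded, and the memory after $j$ outputs is $K-j+O(1)$.

Proposition 8 and Corollary 9 are proved in Appendix B.6.

## 5 Conclusions

Fast exact generation from a convolutional model needs only a constant number of cells beyond its minimal state. Two questions remain. One is whether $O(L\log L)$ exact arithmetic operations suffice. A positive answer would carry over to minimal memory by Theorem 3(a). The other is whether the term $r\log^2r$ in Theorem 3(b) can be removed. It comes from a single in-place Toeplitz multiplication.

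## References

[1] N. Agarwal et al. FutureFill: Fast generation from convolutional sequence models. arXiv:2410.03766.

[2] J. D. Andersson and A. Yehudayoff. On the space complexity of online convolution. arXiv:2505.00181.

[3] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.

[4] R. Bitmead and B. Anderson. Asymptotically fast solution of Toeplitz and related systems of linear equations. *Linear Algebra Appl.*, 1980.

[5] A. Bostan, M. Chowdhury, J. van der Hoeven and É. Schost. Homotopy techniques for multiplication modulo triangular sets. *J. Symbolic Comput.*, 2011.

[6] H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman. Computing with a full memory: catalytic space. STOC 2014.

[7] P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[8] R. Clifford and M. Jalsenius. Tight cell-probe bounds for online integer multiplication and convolution. arXiv:1101.0768.

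[9] J.-G. Dumas and B. Grenet. In-place accumulation of fast multiplication formulae (arXiv:2307.12712), and In-place fast polynomial modular remainder. ISSAC 2024.

[10] M. Fischer and L. Stockmeyer. Fast on-line integer multiplication. *J. Comput. System Sci.*, 1974.

[11] G. Heinig and K. Rost. *Algebraic Methods for Toeplitz-like Matrices and Operators*. Birkhäuser, 1984.

[12] J. van der Hoeven. New algorithms for relaxed multiplication. *J. Symbolic Comput.* 42, 2007.

[13] J. van der Hoeven. Faster relaxed multiplication. ISSAC 2014.

[14] T. Kailath, S.-Y. Kung and M. Morf. Displacement ranks of matrices and linear equations. *J. Math. Anal. Appl.*, 1979.

[15] E. Kaltofen and B. D. Saunders. On Wiedemann's method of solving sparse linear systems. AAECC 1991.

[16] S. Massaroli et al. Laughing Hyena Distillery: Extracting compact recurrences from convolutions. arXiv:2310.18780.

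[17] A. Morrison Orozco, N. Sheffield and R. Williams. Computing faster with a full memory: Catalytic algorithms break time-space lower bounds. arXiv:2610.24377.

[18] C.-A. Oncescu, S. Purandare, S. Idreos and S. Kakade. Flash Inference: Near linear time inference for long convolution sequence models and beyond. arXiv:2410.12982.

[19] OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math, September 2026.

[20] É. Schost. Multivariate power series multiplication. ISSAC 2005.

[21] Z. Yao and S. Liu. A numerical refinement of an exact discrete Fourier transform bound. arXiv:2611.01257.

## A Extended Related Work

**Occupied memory.** Computing on occupied cells and restoring them afterwards comes from Ben-Or and Cleve [3] and from catalytic computation [6, 17]. Rewinding a computation to clear its workspace is Bennett's technique. Dumas and Grenet [9] give in-place algorithms for offline accumulation and triangular Toeplitz operations. Lemmas 10 and 12 are variants suited to our model. The difficulty specific to the online problem is that borrowed cells must give correct outputs throughout an epoch, before they are restored.

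**Structured matrices.** We use displacement rank [14], Toeplitz preconditioning [15], the Schur complement recursion of Morf and of Bitmead and Anderson [4], and Whitehead's factorization of $\operatorname{diag}(A,A^{-1})$.

**Deformation.** Algorithm 2 follows the block recursion of [12]. Deforming a triangular system to one with known roots, and bounding the degree in the deformation parameter, is the method of [20, 5]. It descends from Bini's approximate bilinear algorithms. Here one deformation parameter is shared by all levels of an online computation.

## B Deferred Proofs

### B.1 Proof of Proposition 1

The kernel of $H_t$ consists of the polynomials $x$ of degree below $t$ for which $\phi x\bmod z^L$ also has degree below $t$. Hence
$$\ker H_{t+1}\supseteq\ker H_t+z\ker H_t.$$
So $H_t$ has rank $t$ for $t\le r$. For $t\ge r$ the nullity increases by at least one per step, so the rank does not increase.

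Reversing the columns of $H_t$ gives $(\phi_{1+i+s})_{i<L-t,\,s<t}$. Therefore $H_t$ and $H_{L-t}$ have equal rank, and the formula follows.

The cells held at the start of step $t$ are linear functions of $u_{<t}$. If all later inputs are zero, they determine $H_tu_{<t}$. This proves the lower bound.

For part 2, take a nonzero $\hat q\in\ker H_{r+1}$, and let $z^k$ be the largest power of $z$ dividing it. Then $f_*=(\phi\hat q\bmod z^L)/\hat q$ has degree $d\le r-k$ and agrees with $\phi$ modulo $z^{L-k}$.

Write $f_*=p/q$ in lowest terms. If $\phi\equiv f_*\pmod{z^{L-j}}$ with $0\le j\le k$, then $z^jq\in\ker H_{d+j+1}$, so $d+j\ge r$. Taking $j=k$ gives $d=r-k$. The congruence must then fail for $j=k-1$, which gives $e(0)\ne0$. ∎

### B.2 Proofs for In-Place FutureFill

Put $\Delta(A)=\operatorname{rank}(ZA-AZ)$. Toeplitz matrices have $\Delta\le2$. The quantity $\Delta$ is subadditive under sums and products and is unchanged by inversion. Inclusions and projections of intervals of coordinates are Toeplitz. Thus a bounded number of sums, products, inverses, contiguous submatrices and paddings preserves structure.

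For square $A$, the matrix
$$A-ZAZ^\top=A(I-ZZ^\top)-(ZA-AZ)Z^\top$$
has rank at most $\Delta(A)+1$. Write it as $\sum_ig_ih_i^\top$. Telescoping gives $A=\sum_i\sum_j(Z^jg_i)(Z^jh_i)^\top$. So a structured matrix is a sum of $O(1)$ products of two Toeplitz matrices.

**Lemma 10.** Let $x,v$ be disjoint arrays of total length $n$, and let $A$ be structured. The update $v\mathrel{+}=Ax$ can be done in place in time $O(n\log n)$, leaving $x$ unchanged.

*Proof.* Bounded $n$ is immediate. Otherwise choose a power of two $b$ with $n/200<b\le n/100$. Cut both arrays into $O(1)$ pieces of length at most $b$, and treat one pair of pieces at a time. The longer array has $24b$ consecutive cells outside this pair, which we may borrow.

Whatever an array $w$ holds, the sequence
$$v\mathrel{-}=Pw,\quad w\mathrel{+}=Qx,\quad v\mathrel{+}=Pw,\quad w\mathrel{-}=Qx\tag{4}$$
adds $PQx$ to $v$ and restores $w$. Borrowing $b$ cells therefore reduces the problem to a Toeplitz matrix of size at most $b$.

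Such a matrix is a composition of zero padding, a circulant of size $2b$, and selection of coordinates. Borrow two complex vectors $\alpha,\beta$ of length $2b$, which takes $8b$ cells, and let the selection take real parts. Two more uses of (4) reduce the problem to $\beta\mathrel{\pm}=h\circledast\alpha$, where $\circledast$ is cyclic convolution and $h$ is constant. For this, apply an in-place FFT to both vectors, make the diagonal update, and invert both FFTs. ∎

**Lemma 11.** Let $G$ be the lower triangular Toeplitz matrix with first column $(1,g_1,\dots,g_{m-1})$, and let $G_k$ consist of its first $k$ columns. If $M$ is $k\times m$ of rank $k$, then $\det(MG_k)$ is a nonzero polynomial in the $g_i$.

*Proof.* Substitute the complete homogeneous symmetric functions for the $g_i$. By the Jacobi–Trudi identity, the maximal minors of $G_k$ become distinct Schur functions, so they are linearly independent. By Cauchy–Binet, $\det(MG_k)$ is a nontrivial linear combination of them. ∎

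**Lemma 12.** Let $A$ be an invertible structured $n\times n$ matrix. The following maps can be applied in place:

1. $(x,x')\mapsto(Ax,A^{-1}x')$, in time $O(n\log(2n))$;
2. $x\mapsto Ax$, in time $O(n\log(2n))$ if $A$ is triangular Toeplitz;
3. $x\mapsto Ax$, in time $O(n\log^2(2n))$ in general.

*Proof.* Part 1 follows from Lemma 10 and
$$\begin{pmatrix}A&0\\0&A^{-1}\end{pmatrix}=\begin{pmatrix}I&A\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-A^{-1}&I\end{pmatrix}\begin{pmatrix}I&A\\0&I\end{pmatrix}\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$

For part 2, reverse the coordinates if necessary so that $A$ is lower triangular. If $n$ is odd, first overwrite the last coordinate directly. For even $n$,
$$A=\begin{pmatrix}P&0\\Q&P\end{pmatrix}=\begin{pmatrix}P&0\\0&P^{-1}\end{pmatrix}\begin{pmatrix}I&0\\0&P^2\end{pmatrix}\begin{pmatrix}I&0\\P^{-1}Q&I\end{pmatrix}.$$
The outer factors cost $O(n\log n)$. Since $P^2$ is triangular Toeplitz, the middle factor is one recursive call of half the size.

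For part 3, Lemma 11 gives a real $G$ such that all leading principal minors of $AG$ are nonzero. Apply $G^{-1}$ by part 2. It remains to apply $AG$.

For an interval $I=[a,b)$, let $\Sigma_I$ be the Schur complement of the leading $a\times a$ block within the leading $b\times b$ block of $AG$. It is invertible, and $\Delta(\Sigma_I)$ is bounded independently of $I$. If $I_1,I_2$ are the halves of $I$, then $\Sigma_I$ has leading block $\Sigma_{I_1}$, with Schur complement $\Sigma_{I_2}$. Block elimination writes $\Sigma_I$ as $\operatorname{diag}(\Sigma_{I_1},\Sigma_{I_2})$ between two updates covered by Lemma 10. Recursing on both halves gives the bound. ∎

*Proof of Proposition 2.* By Lemma 11, choose $G$ so that $MG=(A_1\ A_2)$ with $A_1$ invertible of size $B$. Replace $x$ by $G^{-1}x=(x_1,x_2)$, and perform $x_1\mathrel{+}=A_1^{-1}A_2x_2$. Then apply Lemma 12(1), with matrix $A_1$, to $x_1$ and the next $B$ cells. The first $B$ cells now hold $Mx$. Each operation has an inverse of the same kind. ∎

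### B.3 Proofs for Algorithm 1

Fix an admissible $\tau$.

**Lemma 13 (the engine).** Let $T$ be a strictly lower triangular Toeplitz matrix of size $B$. There is a sequence of operations on an array $w$ of at most $c_0B$ cells, where $c_0$ is a constant, with the following properties.

- Each operation is an invertible in-place linear map on $w$, or adds a multiple of some $u_j$ to a cell of $w$.
- There are successive checkpoints $0,\dots,B-1$. Before checkpoint $i$, only the $u_j$ with $j<i$ are accessed.
- If $w$ starts at zero, then $w_i=(Tu)_i$ at checkpoint $i$.
- Running or rewinding the sequence takes time $O(B\tau(B))$.

*Proof.* For bounded $B$, use the naive sums. Otherwise take a power of two $b$ with $B/(2\tau(B))<b\le B/\tau(B)$. There are $k=\lceil B/b\rceil=O(\log^2B)$ blocks of length $b$, the last possibly incomplete.

The matrix $T$ is block Toeplitz, with blocks $T_\nu$. Embedding these in circulants gives $T_\nu=\pi F^{-1}\Gamma_\nu F\iota$. Here $F$ is the Fourier transform of length $2b$, $\Gamma_\nu$ is diagonal, $\iota$ pads with zeros, and $\pi$ selects the real parts of $b$ coordinates.

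The array $w$ contains $B$ output cells, vectors $X_\alpha,Y_\alpha\in\mathbb C^{2b}$ for $\alpha<k$, and one cell for each gate of an online circuit for $T_0$. There are $O(b\tau(b))=O(B)$ gates. For $\alpha=0,\dots,k-1$ do the following.

1. Apply $F^{-1}$ to $Y_\alpha$, and add $\pi Y_\alpha$ to the output cells of block $\alpha$.
2. Evaluate the circuit on input block $\alpha$ by adding each gate's value to its cell. Add each circuit output to its output cell, and place a checkpoint there. At the end of the block, undo the gate updates in reverse order.
3. Add the padded input block to $X_\alpha$, and apply $F$.
4. Let $2^j$ be the largest power of two dividing $\alpha+1$. For each $\alpha'<k$ with $\alpha<\alpha'\le\alpha+2^j$, add $\sum_{\alpha-2^j<\beta\le\alpha}\Gamma_{\alpha'-\beta}X_\beta$ to $Y_{\alpha'}$.

Operation 4 follows the schedule of Continuous-FutureFill. It covers each pair $\beta<\alpha'$ once, at the midpoint of the smallest dyadic interval containing both. Hence the outputs are correct. For each frequency, operation 4 consists of four real Toeplitz updates, which we do by Lemma 10. The total time is $O(B(\log b+\tau(b)+\log^2k))=O(B\tau(B))$. ∎

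Put $\kappa=1/(2c_0+4)$.

**Lemma 14.** Let $x$ occupy $m$ cells. Let $M$ be a structured $B\times m$ matrix of rank $B\le\kappa m$, and let $T$ be as in Lemma 13. The outputs $Mx+Tu$ can be produced online in time $O(m\tau(m))$ in the following ways.

- (a) With $m+i+O(1)$ cells at the $i$-th step, ending with $(x,u)$.
- (b) With $m+O(1)$ cells, ending with $u$ added to the last $B$ cells of $x$. This requires the last $B$ columns of $M$ to form a Toeplitz matrix with strictly lower part $T$.

*Proof.* For (a), run Algorithm 1. Let $w^0$ be the content of $w$ after line 1. By linearity, the value of $w_i$ at checkpoint $i$ is $(Tu)_i+e_i$, where $e_i$ depends only on $w^0$. Line 2 leaves $C_i=(Mx)_i-e_i$ and restores $w^0$. Thus line 3 gives the correct outputs. Line 4 restores $x$, since the inputs needed for rewinding are still stored.

For (b), write $x=(x',x'')$ and $M=(M'\ M'')$, where $x''$ has length $B$. By Lemma 11, choose $G_B=\binom{G'}{G''}$, split in the same way, with $MG_B$ invertible. Let $\pi$ select the first $B$ coordinates of $x'$. The matrix $\pi G'$ is unit triangular, so
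$$J=G''(\pi G')^{-1}\pi$$
is structured and satisfies $JG'=G''$. Overwrite $x''$ with $a=x''-Jx'$. Then
$$Mx=(M'+M''J)x'+M''a.$$
The matrix $M'+M''J$ has rank $B$, because its product with $G'$ is $MG_B$. Apply Proposition 2 to $x'$, so that $B$ of its cells, called $C$, hold $(M'+M''J)x'$.

Write $M''=T+\mu I+U$ with $U$ strictly upper triangular. Among the other cells of $x'$ choose disjoint work arrays $w,w'$. Use $w$ for an engine for $T$, and $w'$ for an engine for $U$ with the order of the indices reversed. Both engines take their inputs from the cells of $a$. Cancel the errors of both in $C$ as in line 2 of Algorithm 1. Then run the second engine to its end.

For $i=0,\dots,B-1$ do the following.

1. Rewind the second engine to its checkpoint for index $i$. The operations being undone access only $a_j$ with $j\ge i$, and these cells are still unchanged.
2. Advance the first engine to checkpoint $i$. It accesses only cells with $j<i$, which now hold $a_j+u_j$.
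3. Output $C_i+w_i+w_i'+\mu a_i$. Read $u_i$ and add it to cell $a_i$.

The output is coordinate $i$ of
$$(M'+M''J)x'+T(a+u)+Ua+\mu a=Mx+Tu.$$
Finally, rewind both engines. The first accesses only the updated values, and the remaining operations of the second access no inputs. Undo the error cancellations and the transformation of $x'$. Add $Jx'$ to the last $B$ cells, which then hold $x''+u$. ∎

### B.4 Proof of Theorem 3

Let $f=p/q$ be in lowest terms, of degree $d$, with $p(0)=0$ and $q(0)=1$. Call $f$ *proper* if $\deg q=d$.

For proper $f$, every Laurent polynomial $x$ is congruent modulo $q$ to a unique one supported on $[t-d,t)$. Denote it by $R_t(x)$. The matrix of $R_t$ on any interval of exponents is structured. Indeed, each column is obtained from the previous one by a companion matrix, which differs from $Z$ in one column.

**Lemma 15.** Let $f$ be proper of degree $d$, and let $t\le t'$. Starting from $R_t(u_{<t})$, one can perform steps $t,\dots,t'-1$ for the filter $f$ and end with $R_t(u_{<t'})$. This takes $d+O(1)$ cells and time $O((t'-t+d)\tau(d))$.

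*Proof.* The coefficients $f_1,f_2,\dots$ satisfy $\sum_jq_jf_{i-j}=0$ for $i>d$. Since $q_d\ne0$, they extend to a two-sided solution $(\hat f_i)_{i\in\mathbb Z}$ of this recurrence. The functional $x\mapsto\sum_j\hat f_{s-j}x_j$ vanishes on multiples of $q$ and sends $u_{<s}$ to $y_s$. If $d<1/\kappa$, we evaluate this functional and update the residue directly, in constant time per step.

Otherwise use epochs of length $B=\lfloor\kappa d\rfloor$, the last possibly shorter. An epoch at time $s$ starts with $R_s(u_{<s})$.

We first move the window forward by $B$. Renumber its exponents as $0,\dots,d-1$, and call its content $x$. The new representative is $x-qh$, where $h=x/q\bmod z^B$. Overwrite the first $B$ cells with $h$. Subtract coefficients $B,\dots,d-1$ of $qh$ from the other cells. Then overwrite $h$ with coefficients $d,\dots,d+B-1$ of $-qh$. The first and last operations are triangular Toeplitz, with diagonals $1$ and $-q_d$. By Lemmas 10 and 12(2), the move is invertible, in place, and takes time $O(d\log d)$.

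The cells now hold $x=R_{s+B}(u_{<s})$. The outputs of the epoch are $Mx+Tu_{[s,s+B)}$, where $T$ is convolution by $f$ and
$$M=(\hat f_{s+i-j})_{0\le i<B,\ s+B-d\le j<s+B}.$$
The last $B$ columns of $M$ satisfy the condition of Lemma 14(b).

To check the rank, suppose $\sum_ia_i\hat f_{s+i-j}=0$ for these $d$ consecutive values of $j$. The recurrence extends the equality to all $j$. With $q'=\sum_ia_iz^{B-1-i}$, it follows that $q'f$ is a polynomial. Thus $q$ divides $q'$, and $\deg q'<d$ forces $q'=0$.

Lemma 14(b) therefore applies and leaves $R_{s+B}(u_{<s+B})$. After the last epoch, undo all moves of the window. ∎

**Normalizing the filter.** Fix $f_*$ as in Proposition 1. Let $\mathcal F$ consist of $f_*$ and all rational $f$ of degree $d<L/2$ with $f\equiv\phi\pmod{z^{2d+1}}$. By cross-multiplication, rational functions of degrees $d,d'$ that agree modulo $z^{d+d'+1}$ are equal. Hence $\mathcal F$ is finite. We claim that we may assume all its members are proper.

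The map $f\mapsto f/(1+\gamma f)$ sends $p/q$ to $p/(q+\gamma p)$. Its inverse is the same map with $-\gamma$. It preserves degrees and congruences modulo powers of $z$. It makes any given $f$ proper for all but at most one real $\gamma$. Choose $\gamma$ that works for all of $\mathcal F$, and put $\tilde\phi=\phi/(1+\gamma\phi)\bmod z^L$.

Multiplication by $1+\gamma\phi$ modulo $z^L$ maps $\ker H_t(\phi)$ bijectively to $\ker H_t(\tilde\phi)$. So the Hankel rank is unchanged. A program for $\tilde\phi$, fed with $u_t+\gamma y_t$, produces $y=\tilde\phi(u+\gamma y)$, which is equivalent to $y=\phi u$. This costs $O(1)$ cells and $O(1)$ time per step, and proves the claim. From now on $\phi$ is normalized in this way.

**Lemma 16.** For $n\le L$, steps $0,\dots,n-1$ can be performed in time $O(n\tau(n))$, with memory $t+O(1)$ at step $t$, ending with $u_{<n}$ in memory.

*Proof.* Use the naive method while $t<2/\kappa$. Then proceed in rounds, each starting at some time $t<n$ with $u_{<t}$ in memory. Let $B=\min(\lfloor\kappa t\rfloor,n-t)$, and let $M$ consist of the first $B$ rows of $H_t$.

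*Case 1: $M$ has rank $B$.* Advance $B$ steps by Lemma 14(a).

*Case 2: some row $\rho<B$ is a combination of the earlier rows.* This relation gives a polynomial $q$ of degree at most $\rho$, with $q(0)=1$, such that coefficients $\rho+1,\dots,t+\rho$ of $q\phi$ vanish. Hence $\phi\equiv f\pmod{z^{t+1}}$ for a rational $f$ of degree $d<\kappa t$. This $f$ lies in $\mathcal F$, so it is proper.

Let $t'$ be the largest integer at most $\min(2t,n)$ with $\phi\equiv f\pmod{z^{t'}}$. Then $t'>t$. Add $R_t(u_{<t-d})$ to cells $t-d,\dots,t-1$, so that they hold $R_t(u_{<t})$. Run Lemma 15 on these cells until time $t'$, keeping a copy of each new input in a new cell. Subtract $R_t(u_{<t-d})$ and $R_t(u_{[t,t')})$ from the $d$ cells, using Lemma 10. The memory now holds $u_{<t'}$.

Every round takes time $O(t\tau(t))$. Suppose a round of Case 2 stops at $t'<\min(2t,n)$. Then the next round is of Case 1. Otherwise it would give $f'$ of degree below $\kappa t'$ with $\phi\equiv f'\pmod{z^{t'+1}}$. The functions $f,f'$ agree modulo $z^{t'}$ and their degrees sum to less than $t'$. They are therefore equal, contradicting the maximality of $t'$.

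Thus any two consecutive rounds reach $n$ or multiply $t$ by at least $1+\kappa/2$. Summing the geometric series gives the time bound. ∎

**Lemma 17.** Let $n\le L$. Starting with any vector $C$ in $n$ cells, the $n$ outputs $C+\phi u\bmod z^n$ can be produced online in time $O(n\tau(n))$, with memory $n-t+O(1)$ at step $t$.

*Proof.* Let $T$ be the $n\times n$ matrix of convolution by $\phi$. The program of Lemma 16 maps $u$ to the pair $(Tu,u)$ of outputs and final cells.

Reverse the order of its instructions. Exchange allocation with freeing, and reading with writing. Replace $a\leftarrow a+cb$ by $b\leftarrow b+ca$, and keep the scalings. Each instruction is thereby transposed. The new program maps an input stream $v$ and initial cells $C$ to $T^\top v+C$, and its memory profile is reversed.

It processes indices in decreasing order, writing output $i$ before reading input $i$. Relabeling $i$ as $n-1-i$ turns $T^\top$ into $T$. ∎

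*Proof of Theorem 3.* Let $k$, $e$ and $f_*=p/q$ be as in Proposition 1, and use $R_r$ for $f_*$. Run Lemma 16 until time $r$. Add $R_r(u_{<k})$ to cells $k,\dots,r-1$, so that they hold $R_r(u_{<r})$.

For (a), replace the first $k$ cells by $eu\bmod z^k$, using Lemma 12(2). Run Lemma 15 on the other $r-k$ cells from time $r$ to time $L$. For $j<k$, add cell $j$ to output $L-k+j$. These outputs are still to come, since $L-k\ge r$. The result is correct because $\phi\equiv f_*+z^{L-k}e$. The time is $O(L\tau(r))$.

For (b), leave the first $k$ cells unchanged and run Lemma 15 until time $L-r$. The outputs are correct because $L-r\le L-k$. Then subtract $R_r(u_{<k})$. The $r$ cells hold
$$\bar u=u_{<k}+R_r(u_{[k,L-r)}).$$
We have $u_{<L-r}-\bar u=z^kqh$ for a polynomial $h$ of degree below $L-2r$. Moreover $\phi z^kqh\equiv z^kph\pmod{z^L}$, and the right side has degree below $L-r$. So this difference lies in $\ker H_{L-r}$.

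Consequently $H_{L-r}u_{<L-r}=A\bar u$ for every input, where $A$ consists of the first $r$ columns of $H_{L-r}$. Since $H_{L-r}$ has rank $r$, the $r\times r$ Toeplitz matrix $A$ is invertible. Apply it in place by Lemma 12(3), and finish with Lemma 17 for $n=r$.

The memory is $\min(t,L-t,r)+O(1)$, and the time is $O(L\tau(r)+r\log^2(r+2))$. ∎

### B.5 Proofs for Algorithm 2

*Proof of Lemma 4.* First observe that
$$\frac1{b_v}\sum_{x\in X_v}x^{[i']}/x^{[i]}=\mathbf 1[i'=i].\tag{5}$$
Indeed, fix $x_2,\dots,x_h$ and sum over $x_1$. The sum vanishes unless $i_1'=i_1$, in which case it contributes a factor $m_1$. Repeat with $x_2$, and so on.

Now treat $\epsilon,\eta$ as indeterminates and reduce $x^{[j]}x^{[e]}$ by the rules (1), in the order $x_1,\dots,x_h$. When $x_k$ is processed, its exponent in every term is at most $2m_k-1$. So one substitution per term suffices. The result is
$$\sum_iP_i(\epsilon,\eta)x^{[i]},$$
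where each $P_i$ has total degree at most $h\le D$ and degree at most one in $\eta$. By (5), the average in the lemma is the image of $P_i$ in $\Lambda$. No coefficient of $P_i$ is lost in this image.

At $\epsilon=1$, the rules for $k<h$ become $x_k^{m_k}=x_{k+1}$, which perform ordinary addition with carries. Hence
$$P_i(1,\eta)=\mathbf 1[j+e=i]+(1+\eta)\mathbf 1[j+e=i+b_v].$$
Let $\ell_1$ be the sum of the coefficients of the monomials $\epsilon^a\eta$. Let $\ell_0$ be the sum of the coefficients of the monomials $\epsilon^a$, minus $\ell_1$. These functionals have the required properties. ∎

*Proof of Lemma 5.* For each $m$-th root of unity $\omega$, put $\xi_\omega=\omega(1+\eta)^{1/m}$. Let $\psi_\omega$ be the algebra endomorphism of $\Lambda$ that fixes $\epsilon$ and sends $\eta$ to $\epsilon(\xi_\omega-1)$. It is well defined because both images lie in the ideal $(\epsilon,\eta)$.

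For $x'\in X_{v'}$, the point $(\psi_\omega(x'),\xi_\omega)$ satisfies (1). These $b_v$ points have distinct constant terms, so they are all of $X_v$.

Cut $u$ into blocks $u^{(0)},\dots,u^{(m-1)}$ of length $b_{v'}$. Fix $x'$ and expand $(E_{v'}u^{(j)})(x')=\sum_\mu c_{j,\mu}\,\mu$ over the $O(D^2)$ monomials of $\Lambda$. Then
$$(E_vu)(\psi_\omega(x'),\xi_\omega)=\sum_\mu\sum_{a=0}^D\eta^a\psi_\omega(\mu)\sum_{j<m}\omega^j\binom{j/m}{a}c_{j,\mu}.$$
This formula defines $S_v$. For each $x'$, the inner sums are $O(D^3)$ Fourier transforms of length $m$. The elements $\eta^a\psi_\omega(\mu)$ are constants, so the outer sums cost $O(D^5)$ per point. The bound follows from (F1). For $\bar S_v$, replace $\omega^j\binom{j/m}{a}$ by $\omega^{-j}\binom{-j/m}{a}$. ∎

*Proof of correctness for Algorithm 2.* Let $\theta$ be the functional (3) of block $\alpha$ in a run of a leaf $v$. Write $u^{(\beta)}$ for the input blocks of that run. By Lemma 4,
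$$(\bar E_v^\top\theta)_i=\sum_{\beta<\alpha}\sum_{c,j,e}\phi_{(\alpha-\beta-c)b_v+e}\,u^{(\beta)}_j\,\mathbf 1[j+e=i+cb_v]=\sum_{\beta<\alpha}\sum_j\phi_{(\alpha-\beta)b_v+i-j}\,u^{(\beta)}_j.$$
The second equality holds because exactly one $c\in\{0,1\}$ puts $i-j+cb_v$ in $[0,b_v)$. Thus $\bar E_v^\top\theta$ is the contribution of the earlier blocks of the run to block $\alpha$.

Two distinct times lie in different blocks of the same run of $v$ exactly when their highest differing bit belongs to the interval $v$. So each contribution is counted by exactly one leaf.

By Lemma 5, $\bar E_v^\top=(I_m\otimes\bar E_{v'}^\top)\bar S_v^\top$. Lines 2 and 3 therefore apply $\bar E_v^\top$ for every leaf and add the results.

The schedule is causal. A leaf's functional depends only on blocks that have already ended. Each block of a parent lies in one block of each child, and that block starts no later. Hence every functional is complete when it is used. ∎

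### B.6 Proofs of Proposition 8 and Corollary 9

*Proof of Proposition 8.* Run Continuous-FutureFill, keeping the partial sum for time $i$ in the cell that will later receive $u_i$, as in [18]. Each FutureFill is then a Toeplitz update between disjoint parts of the array. Perform it as in Lemma 10.

The only filter-dependent constants in that lemma occur in $\beta\mathrel{+}=h\circledast\alpha$, where $h$ consists of filter entries and zeros. To avoid them, borrow a third complex vector $\zeta$ and perform
$$\beta\mathrel{-}=\zeta\circledast\alpha,\quad\zeta\mathrel{+}=h,\quad\beta\mathrel{+}=\zeta\circledast\alpha,\quad\zeta\mathrel{-}=h.$$
Each convolution update uses in-place FFTs on the three vectors, pointwise products of their cells, and inverse FFTs. The dyadic schedule and the iterative FFT need $O(1)$ counters. The cost of each FutureFill changes by only a constant factor. ∎

*Proof of Corollary 9.* Cut the prompt into blocks of length $K$. One Toeplitz product per block gives its contribution $C\in\mathbb R^K$ to the next $K$ outputs, in total time $O((L+K)\log K)$. It remains to produce $y=C+\psi u\bmod z^K$, where $\psi=\phi\bmod z^K$ and $u$ denotes the new inputs.

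Normalize $\psi$ to $\tilde\psi=\psi/(1+\gamma\psi)$ as in Appendix B.4, and replace $C$ by $\tilde C=C/(1+\gamma\psi)\bmod z^K$. Run Lemma 17 for $\tilde\psi$ with $\tau=\tau_*$, initial vector $\tilde C$ and inputs $u_j+\gamma y_j$. Its outputs satisfy $y=\tilde C+\tilde\psi(u+\gamma y)$, which is equivalent to $y=C+\psi u$. The time and memory bounds are those of Lemma 17. ∎
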